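\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\rk}{rk}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\begin{document}
\title{Annihilating Brownian motions and the law of eigenvalues for the Ginibre ensemble of a real reductive Lie algebra.}
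\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the joint law of the eigenvalues of a standard Gaussian element of an arbitrary real reductive Lie algebra. Its density is a Gaussian factor times an expectation over a Brownian motion which is annihilated, one dimension at a time, on the walls of a root system. For quasi-split algebras, including the exceptional ones, we evaluate this expectation. Combined with Shelstad's transfer theorem, the method gives a fundamental lemma at the real place: for a quasi-split group, the normalised Gaussian transfers to the Gaussian of each endoscopic Lie algebra of the same real rank, and to zero otherwise. We also show that a quadratic Hamiltonian with $n$ degrees of freedom and a GOE Hessian is linearly stable with probability $2^{-n^2/2}(2\pi n/e)^{-n/4}e^{O(\sqrt n)}$.
\end{abstract}

\section{Introduction and main results}
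\subsection{The Ginibre ensemble of a real Lie algebra.}
Let $\fg=\fk\oplus\fp$ be a real reductive Lie algebra with a Cartan decomposition. Let $Q$ be an invariant quadratic form which is negative definite on $\fk$, positive definite on $\fp$, and makes these two spaces orthogonal. Put $\|X\|^2=Q(X_\fp)-Q(X_\fk)$. The Ginibre ensemble Gin$(\fg)$ is the probability measure
\begin{equation}\label{gin}
(2\pi)^{-\dim\fg/2}\,e^{-\|X\|^2/2}\,dX .
\end{equation}
One may think of a Lie algebra of real matrices closed under transposition, with $Q(X)=\Tr X^2$ and $\|X\|^2=\Tr XX^T$. The eigenvalues of $X$ are encoded by $\chi(X)\in\R^r$, where $\chi=(\chi_1,\ldots,\chi_r)$ is a set of real homogeneous generators of the invariant polynomials and $r$ is the rank. For $\mathfrak{gl}_N(\R)$ these are the coefficients of the characteristic polynomial. Our subject is the law of $\chi(X)$.

Ginibre \cite{Gin} found this law for $\mathfrak{gl}_N(\C)$ and $\mathfrak{gl}_N(\mathbb H)$. The case of $\mathfrak{gl}_N(\R)$ was completed by Lehmann and Sommers \cite{LS} and by Edelman \cite{Ed}, and it underlies the Pfaffian formulae of \cite{FN,BS}. In these three cases a Schur decomposition reduces the problem to blocks of size at most two. For a general real form it leaves an integral over a non-compact orbit of large dimension. Kieburg, Verbaarschot and Zafeiropoulos \cite{KVZ} computed that integral for $\mathfrak u(p,q)$. The review \cite{Kie} names such coset integrals as the main obstacle in the other non-Hermitian symmetry classes. We know of no published eigenvalue density for the families $\mathfrak{sp}_{2n}(\R)$, $\mathfrak{so}(p,q)$, $\mathfrak{sp}(p,q)$, $\mathfrak{so}^*(2n)$, or for the non-compact exceptional real forms. The complex symmetric and self-dual classes, which are not Lie algebras, have recently been studied using Calogero equations \cite{XCR}.

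Our starting point is the paper \cite{TZ} of Tribe and Zaboronski. They evaluate an integral over $U(2K)/USp(2K)$ by observing that a Gaussian function of an orthogonal projection solves the heat equation, and they suggest extending this to other compact symmetric spaces. Since
\[
e^{-\|X\|^2/2}=e^{-Q(X)/2}\,e^{-\|X_\fk\|^2}
\]
and $Q$ is constant on orbits, the orbital integrals of (\ref{gin}) are the non-compact counterparts of their integral. They also satisfy a heat equation. The new feature is a boundary condition, which links each Cartan subalgebra to its neighbours. We show that this is the boundary condition of annihilating Brownian motions. These particle systems are known to describe the bulk limit of the real eigenvalues for $\mathfrak{gl}_N(\R)$ \cite{TZ11}. Here they give the exact joint density for every $\fg$.

Subsection \ref{tools} defines annihilating Brownian motion in a root system. The results are stated in subsection \ref{mains} and proved in section \ref{proofs}.

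\subsection{Annihilating Brownian motion in a root system.}\label{tools}
Let $R$ be a reduced root system in a Euclidean space $\ft$, which it need not span. We write $W(R)$ for its Weyl group and $R^+$ for a set of positive roots. Start a Brownian motion $\xi$ with generator $\frac14\nabla^2$ from a point $T$ off the walls. At the first time $\sigma_1$ when $\xi$ meets a wall, it almost surely meets just one, say $\alpha_1^\perp$. From then on let it move as a Brownian motion in $\ft_1=\alpha_1^\perp$, again with generator $\frac14\nabla^2$, and let it see only the walls of $R_1=R\cap\ft_1$. Continue until no roots are left. This produces times $0=\sigma_0<\sigma_1<\sigma_2<\ldots$, mutually orthogonal roots $\alpha_1,\alpha_2,\ldots$, and
\[
\ft_j=\{\alpha_1,\ldots,\alpha_j\}^\perp,\qquad R_j=R\cap\ft_j .
\]
Define
\begin{equation}\label{psi}
\Psi_R(T)=\E_T\Big[\prod_{j\geq1}(1+\sigma_j)^{-1/2}\Big]\in(0,1].
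\end{equation}
For $R=A_{N-1}$, two coordinates which meet take no further part in the collisions, so the $\sigma_j$ are the reaction times of $N$ annihilating Brownian particles. For $R=A_1$ and a starting point at distance $x$ from the wall, $\E e^{-v^2\sigma_1}=e^{-2xv}$ for $v>0$. Hence $\Psi_{A_1}$ equals
\begin{equation}\label{phi}
\phi(x):=\frac{2}{\sqrt\pi}\int_0^\infty e^{-v^2-2xv}\,dv=e^{x^2}\erfc(x),\qquad\mbox{and}\qquad \phi''-2x\phi'=2\phi .
\end{equation}

The root systems we need arise as follows; see \cite[Chapter VI]{Kn} for the structure theory. Let $G$ and $G_\C$ be the groups of inner automorphisms of $\fg$ and $\fg_\C$. Call a Cartan subalgebra \emph{standard} if it has the form $\fh=\ft\oplus\fa$ with $\ft\subset\fk$ and $\fa\subset\fp$. Almost every $X\in\fg$ is $G$-conjugate to a regular element $H=T+A$ of a standard Cartan subalgebra. The roots vanishing on $\fa$ are called imaginary. They have the form $i\la\alpha,\cdot\ra$ with $\alpha\in\ft$, and these vectors $\alpha$ form a root system $R\subset\ft$. An imaginary root is compact or non-compact according to whether its root space lies in $\fk_\C$ or in $\fp_\C$. Put
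\[
\nu=\rk_\R\fg-\dim\fa,
\]
where the real rank $\rk_\R\fg$ is the largest possible value of $\dim\fa$. Then $\nu=0$ if and only if all imaginary roots are compact. The Cartan subalgebras with $\nu=0$ are called maximally split, and they are all conjugate. Let $m$ be their number of positive imaginary roots. The algebra $\fg$ is \emph{quasi-split} if $m=0$, and \emph{split} if $\fp$ contains a Cartan subalgebra.

Each collision of $\xi$ turns one compact direction into a split one, giving a new real form of $\fh_\C$:
\begin{equation}\label{hj}
\fh_j=\ft_j\oplus\fa_j,\qquad \fa_j=\fa\oplus i\R\alpha_1\oplus\cdots\oplus i\R\alpha_j .
\end{equation}
Its imaginary root system is $R_j$. We say that $\fh_j$ \emph{occurs} if it is $G_\C$-conjugate to a Cartan subalgebra of $\fg$.

Throughout, $C$ denotes a positive constant whose value may vary from one formula to the next.

\subsection{Results}\label{mains}
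Identify $\fg$ with its dual using $Q$, and let $\beta$ denote the Liouville measure on regular adjoint orbits. We begin with a single orbit. The following lemma combines classical results of Harish-Chandra \cite{HC} and of Duflo, Heckman and Vergne \cite{DHV}.

\begin{lemma}\label{lm1}
Let $H=T+A$ be regular in a standard Cartan subalgebra $\fh$. Let $R_c^+$ and $R_n^+$ be the compact and the non-compact imaginary roots which are positive at $T$. Then
\[
\int_{G\cdot H}e^{-\|Y\|^2/2}\,d\beta(Y)=e^{-\|H\|^2/2}\,b(T),
\]
where, writing $Z=\sum_{\alpha\in R_n^+}t_\alpha\alpha$,
\begin{equation}\label{b}
b(T)=C_\fh\int_{t_\alpha\geq0}e^{-2\la T,Z\ra-\|Z\|^2}\prod_{\alpha\in R_c^+}\la\alpha,T+Z\ra\prod_{\alpha\in R_n^+}dt_\alpha .
\end{equation}
In each chamber of $R$ the function $b$ solves, with $\mu=\nu-m$,
\begin{equation}\label{pde}
\nabla^2b-2\,T\cdot\nabla b=2\mu\, b .
\end{equation}
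\end{lemma}

The integrand of (\ref{b}) changes sign in general, and the eigenvalue density is a sum of such integrals over all the orbits with a given spectrum. For $\mathfrak{sp}_{2n}(\R)$ this can be a sum of $2^n$ integrals of dimension $n(n+1)/2$. Our main result performs the sum.

\begin{thm}\label{thm1} (The law of eigenvalues.)
Let $\fg$ be any real reductive Lie algebra, let $X\sim\mbox{Gin}(\fg)$, and let $p$ be the Lebesgue density of $\chi(X)$. For each regular element $H=T+A$ of a standard Cartan subalgebra,
\begin{equation}\label{main}
p(\chi(H))=c_\fg\,e^{-\|H\|^2/2}\;
\E_T\Bigg[\frac{\prod_{\alpha\in R_\nu^+}|\la\alpha,\xi_{\sigma_\nu}\ra|}{\prod_{j=1}^{\nu}\sqrt{1+\sigma_j}}\;;\ \fh_1,\ldots,\fh_\nu\mbox{ occur}\Bigg].
\end{equation}
The normalising constant $c_\fg$ is the same for all Cartan subalgebras. If $\fg$ is quasi-split, then
\begin{equation}\label{qs}
p(\chi(H))=c_\fg\,e^{-\|H\|^2/2}\,\Psi_R(T).
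\end{equation}
\end{thm}

To pass to eigenvalue co-ordinates one multiplies by the Jacobian of $\chi$ on $\fh$. This is a constant multiple of $|V(H)|$, where $V$ is the product of all positive roots.

\begin{remark}
For $\mathfrak{gl}_N(\C)$ and $\mathfrak{gl}_N(\mathbb H)$ we always have $\nu=0$, and (\ref{main}) gives Ginibre's formulae. For $\mathfrak{gl}_N(\R)$ each pair of eigenvalues $x\pm iy$, $y>0$, contributes a component $A_1$ to $R$, and so a factor $\phi(\sqrt2\,y)$. This is the Lehmann--Sommers density. For $\mathfrak u(p,q)$ with $p\geq q$ and a purely imaginary spectrum, one starts annihilating particles from the $p+q$ eigenvalues and stops at the $q$-th reaction. The numerator in (\ref{main}) is then the Vandermonde determinant of the survivors.
\end{remark}

The function $\Psi_R$ depends only on the projection of $T$ onto the span of $R$, and it is a product over the irreducible components of $R$. Every irreducible system is covered by at least one part of the next statement.

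\begin{prop}\label{prop1}
Let $T$ lie in the chamber $\cC$ of $R$, with positive roots $R^+$.

(a) Suppose that all components of $R$ have type $A$, $D$ or $E$. Call a maximal set of mutually orthogonal roots a frame. There is a unique sign function $\epsilon$ on frames such that $\epsilon(wF)=\det(w)\epsilon(F)$ for $w\in W(R)$ and $\sum_{F\subset R^+}\epsilon(F)=1$, and
\begin{equation}\label{frames}
\Psi_R(T)=\sum_{F\subset R^+}\epsilon(F)\prod_{\alpha\in F}\phi\left(\frac{\la\alpha,T\ra}{\|\alpha\|}\right).
\end{equation}

(b) Suppose that $R$ spans $\ft$ and $-1\in W(R)$. Let $\bar c_R$ be the stable discrete series constants, recalled in Section \ref{ss3}. Then
\begin{equation}\label{ds}
e^{-\|T\|^2}\Psi_R(T)=\pi^{-\dim\ft/2}\int_\ft\bar c_R(\cC,\lambda)\,e^{-\|\lambda-T\|^2}d\lambda=\Prob_T[\xi_1=0].
\end{equation}
\end{prop}

In type $A$ the sum (\ref{frames}) is a Pfaffian. Signed sums over frames were introduced by Herb \cite{Herb} for discrete series characters. Doumerc and O'Connell \cite{DO} used them to find the law of the first collision time $\sigma_1$.

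\begin{cor}\label{cor1}
If $\fg$ is split, then
\[
p(\chi(H))=c_\fg\,e^{-Q(H)/2}\,\Prob_T[\xi_1=0].
\]
This law depends only on the action of the Weyl group on the Euclidean split Cartan subalgebra. In particular, with $Q(X)=\frac12\Tr X^2$, the non-zero eigenvalues of Gin$(\mathfrak{so}(n+1,n))$ have the same joint law as the eigenvalues of Gin$(\mathfrak{sp}_{2n}(\R))$.
\end{cor}

Thus the error functions in the Lehmann--Sommers density are probabilities of complete annihilation by time one.

The last assertion of Corollary \ref{cor1} is a real analogue of Waldspurger's non-standard fundamental lemma \cite{Wal}, with the Gaussian in place of the indicator function of a $p$-adic lattice. The endoscopic fundamental lemma, proved by Ng\^o \cite{Ngo}, has such an analogue too.

Let $\fg$ be the Lie algebra of a connected quasi-split reductive group $\mathbf G$ over $\R$, with $\fk$ the Lie algebra of a maximal compact subgroup. Fix an endoscopic datum, and let $\fg'$ be the Lie algebra of its endoscopic group. Primes will mark objects attached to $\fg'$. For regular semisimple $X$ write $\cF_X=\chi^{-1}(\chi(X))$. We use only the following facts.

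\begin{itemize}
\item[(E1)] The algebra $\fg'$ is quasi-split. Each of its Cartan subalgebras has admissible isomorphisms $\iota$ onto Cartan subalgebras of $\fg$. These come from isomorphisms of real tori and are unique up to $G_\C$-conjugacy. The forms $Q\circ\iota$ are restrictions of one invariant form $Q'$, which we use to define the norm on $\fg'$. An element $X'$ is called $\fg$-regular if $\iota X'$ is regular.
\item[(E2)] The Langlands--Shelstad transfer factor $\Delta(X',Y)$, in its Lie algebra form without the discriminant term \cite{LaSh,Kot}, is defined for $\fg$-regular $X'$ and $Y\in\cF_{\iota X'}$. It has modulus one and is $\mathbf G(\R)$-invariant in $Y$. For each $\iota$, the function $X'\mapsto\Delta(X',\iota X')$ is locally constant.
\item[(E3)] For each Schwartz function $f$ on $\fg$ there is a Schwartz function $f'$ on $\fg'$ such that, for all $\fg$-regular $X'$,
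\[
\int_{\cF_{\iota X'}}\Delta(X',Y)f(Y)\,d\beta(Y)=\int_{\cF'_{X'}}f'\,d\beta'.
\]
This is Shelstad's theorem \cite{Sh82}; see \cite[Section 2]{CL} for the Lie algebra version.
\end{itemize}

Rescale $\beta$ by a single constant so that $\int_{\cF_H}e^{-\|Y\|^2/2}d\beta=e^{-\|H\|^2/2}$ on a maximally split standard Cartan subalgebra. This is possible by Lemma \ref{lm1}. Rescale $\beta'$ in the same way.

\begin{thm}\label{thm2} (A fundamental lemma for the Gaussian.)
For quasi-split $\mathbf G$ and any endoscopic datum there is a constant $\varepsilon$ such that, for all $\fg$-regular $X'\in\fg'$,
\begin{equation}\label{fl}
\int_{\cF_{\iota X'}}\Delta(X',Y)\,e^{-\|Y\|^2/2}\,d\beta(Y)=\varepsilon\int_{\cF'_{X'}}e^{-\|Y'\|^2/2}\,d\beta'(Y').
\end{equation}
If $\rk_\R\fg'=\rk_\R\fg$ then $|\varepsilon|=1$. Otherwise $\varepsilon=0$.
\end{thm}

Transfer factors are defined up to a constant, so in the first case one may take $\varepsilon=1$. The existence of a transfer is an input to the proof; the content of the theorem is its identification. Transfer of Gaussians in a different setting, that of Jacquet and Rallis, is studied in \cite{MSY}.

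\begin{remark}
Theorem \ref{thm2} describes the conjugacy class of $X$ given its spectrum. For example, an element of $\mathfrak{sp}_{2n}(\R)$ with distinct eigenvalues $\pm ia_1,\ldots,\pm ia_n$, $a_k>0$, is determined up to conjugacy by its Krein signs $s_k=\pm1$, the signs of the energies of its normal modes. Let $I\subset\{1,\ldots,n\}$ have even size $l$, and take $\fg'=\mathfrak{so}(l,l)\oplus\mathfrak{sp}_{2n-2l}(\R)$. The transfer factor is proportional to $\prod_{k\in I}s_k$, so
\[
\Big|\,\E\Big[\prod_{k\in I}s_k\;\Big|\;a\Big]\Big|=\frac{\Psi_{D_l}(a_I)\,\Psi_{C_{n-l}}(a_{I^c})}{\Psi_{C_n}(a)}.
\]
\end{remark}

The integrand in (\ref{psi}) is positive, which makes it suitable for estimates in high rank. We apply it to the stability of an equilibrium of a random Hamiltonian system.

\begin{thm}\label{thm3}
Let $S$ be a $2n\times2n$ GOE matrix and $J$ the canonical symplectic matrix. Let $P_n$ be the probability that all solutions of $\dot x=JSx$ are bounded. Then
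\begin{equation}\label{pn}
P_n=2^{-n^2/2}\,\E\big[\Psi_{C_n}(a)\big],
\end{equation}
where $a_1<\ldots<a_n$ are the singular values of an $n\times(n+1)$ matrix of independent standard real Gaussians. As $n\to\infty$,
\begin{equation}\label{pnas}
\log P_n=-\frac{\log2}{2}\,n^2-\frac n4\log\frac{2\pi n}{e}+O(\sqrt n).
\end{equation}
\end{thm}

In comparison, $S$ is definite with probability $3^{-n^2(1+o(1))}$ \cite{DM}. So for large $n$ a linearly stable equilibrium in this model is very rarely an extremum of the energy.

Lemma \ref{lm1} is proved in Section \ref{ss1}, Theorem \ref{thm1} in Section \ref{ss2}, Proposition \ref{prop1} and Corollary \ref{cor1} in Section \ref{ss3}, Theorem \ref{thm2} in Section \ref{ss4}, and Theorem \ref{thm3} in Section \ref{ss5}.

\section{Proofs.}\label{proofs}
\subsection{Lemma \ref{lm1}}\label{ss1}
For a Schwartz function $f$ on $\fg$ and regular $H\in\fh$, put $I_f(H)=\int_{G\cdot H}f\,d\beta$. This is the usual orbital integral multiplied by $|V(H)|$. Let $\Box=\nabla_\fp^2-\nabla_\fk^2$. The following facts are due to Harish-Chandra \cite{HC}; see also \cite[Part I]{Var} and \cite{Bou}.

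\begin{itemize}
\item[(H1)] For each chamber $\cC$ of $R$, the function $I_f$ extends smoothly to $\cC+\fa$ and continuously to its closure. Moreover $\sup|I_f|$ is bounded by a Schwartz seminorm of $f$.
\item[(H2)] $I_{\Box f}=(\nabla_A^2-\nabla_T^2)I_f$.
\item[(H3)] Let $\fm\oplus\fa$ be the centraliser of $\fa$, with $\fm\perp\fa$. Let $\fn$ be the nilradical of a parabolic subalgebra with this Levi factor, and let $O_T$ be the orbit of $T$ under the inner automorphisms of $\fm$. If $f$ is invariant under the subgroup $K\subset G$ generated by $\fk$, then
\[
I_f(H)=C_\fh\int_{O_T}\int_\fn f(A+Y+U)\,dU\,d\beta(Y).
\]
\end{itemize}

The orbit $O_T$ is a regular elliptic orbit of $\fm$. The Duflo--Heckman--Vergne formula \cite{DHV} states that, for a Schwartz function $F$ on $\fm\cap\fk$ invariant under the inner automorphisms of $\fm\cap\fk$,
\begin{equation}\label{dhv}
\int_{O_T}F(Y_\fk)\,d\beta(Y)=C\int_{t_\alpha\geq0}F(T+Z)\prod_{\alpha\in R_c^+}\la\alpha,T+Z\ra\prod_{\alpha\in R_n^+}dt_\alpha .
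\end{equation}

Take $f(X)=e^{-\|X\|^2/2}$. The spaces $\fa$, $\fm$, $\fn$ are mutually orthogonal, and on $O_T$ we have $\|Y\|^2=2\|Y_\fk\|^2-\|T\|^2$. So (H3), and (\ref{dhv}) with $F=e^{-\|\cdot\|^2}$, give (\ref{b}).

Next, $\Box f=(Q-\delta)f$, where $\delta=\dim\fp-\dim\fk$. Since $Q$ is constant on orbits, (H2) gives
\[
(\nabla_A^2-\nabla_T^2)I_f=(\|A\|^2-\|T\|^2-\delta)I_f .
\]
Substituting $I_f=e^{-\|H\|^2/2}b(T)$ yields (\ref{pde}) with $2\mu=\delta-\dim\fa+\dim\ft$. Let $\ft_*\oplus\fa_*$ be maximally split. The centraliser of $\fa_*$ in $\fk$ has dimension $\dim\ft_*+2m$, and the restricted root spaces contribute equally to $\fk$ and to $\fp$. Hence
\[
\delta=\dim\fa_*-\dim\ft_*-2m=\dim\fa-\dim\ft+2\nu-2m,
\]
and $\mu=\nu-m$. Lemma \ref{lm1} is proved.

\subsection{Theorem \ref{thm1}}\label{ss2}
\subsubsection{Equation}
We first describe the fibres of $\chi$. Complex conjugation acts on the space $\fh_j$ of (\ref{hj}) as the product of the reflections in $\alpha_1,\ldots,\alpha_j$. Therefore $\chi$ is real on $\fh_j$. Here we allow $\fh_0=\fh$.

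Suppose that $H\in\fh_j$ is regular and $\chi(H)=\chi(X)$ for some $X\in\fg$. Then $X=\gamma H$ with $\gamma\in G_\C$. The restriction of $\chi$ to $\gamma\fh_\C$ is locally biholomorphic at $X$, so near $X$ the set where it is real is a manifold of dimension $r$. This set contains both $\gamma\fh_j$ and the centraliser of $X$ in $\fg$, so these two spaces coincide. After a conjugation in $G$, the Cartan subalgebra $\gamma\fh_j$ is standard. The map $\gamma$ preserves $Q$ and the roots and fixes the centre. It therefore sends $\ft_j$ and $\fa_j$ isometrically onto the compact and split parts of $\gamma\fh_j$. We draw three conclusions.

\begin{itemize}
\item[(i)] If $\fh_j$ does not occur, then $\chi$ maps its regular points outside $\chi(\fg)$.
\item[(ii)] If $\fg$ is quasi-split, then every $\fh_j$ occurs. Indeed $\chi(\fg)=\R^r$ in this case, by the existence of a real Kostant section \cite{Kot}.
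\item[(iii)] For each standard $\fh$ there is a finite set of maps $\gamma$ as above such that $\cF_H$ is the disjoint union of the orbits $G\cdot\gamma H$. This set can be chosen independently of the regular element $H\in\fh$, because $\gamma H$ determines $\gamma$ on $\fh$.
\end{itemize}

Weyl's integration formula reads $dX=C|V(H)|\,dH\,d\beta$, while $d\chi=C|V(H)|\,dH$. When volumes are defined using $Q$, neither constant depends on the Cartan subalgebra. Hence the image of $f\,dX$ under $\chi$ has density
\begin{equation}\label{pf}
p_f(\chi(H))=C_\fg\int_{\cF_H}f\,d\beta .
\end{equation}
By (iii), $p_f\circ\chi$ has the properties listed in (H1).

For the Gaussian, Lemma \ref{lm1} and (iii) show that
\[
p(\chi(H))=e^{-\|H\|^2/2}B_\fh(T),
\]
where $B_\fh\geq0$ solves (\ref{pde}) with $\mu=\nu-m$ in each chamber and is continuous up to its boundary. We define $B_{\fh_j}$ in the same way. By (i) it is zero if $\fh_j$ does not occur.

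If $\nu=0$ there is no integration in (\ref{b}), and
\begin{equation}\label{base}
B_\fh(T)=c_\fg\prod_{\alpha\in R^+}|\la\alpha,T\ra| .
\end{equation}
All such $\fh$ are conjugate, so this defines a single constant $c_\fg$.

If $\nu>0$, each $\gamma\fh$ has a non-compact imaginary root, so that $|R_c^+|\leq|R^+|-1$. In (\ref{b}) we have $\la T,Z\ra\geq0$. Also $\|Z\|\geq C\sum t_\alpha$, since the positive roots lie in an open half-space. Therefore
\begin{equation}\label{growth}
B_\fh(T)\leq C(1+\|T\|)^{|R^+|-1}.
\end{equation}
Cayley transforms lead from $\fh$ to a maximally split Cartan subalgebra, and each replaces the imaginary root system by a subsystem. So $m\leq|R^+|$, and $-\mu\leq|R^+|-1$ when $\nu>0$.

\subsubsection{Boundary conditions}
We use the following form of the jump relations of Harish-Chandra and Shelstad \cite{Sh79}.

\begin{itemize}
\item[(H4)] If exactly one pair of roots vanishes at $H_0\in\fh$, then $p_f$ extends continuously to a neighbourhood of $\chi(H_0)$ in $\R^r$, for every Schwartz function $f$.
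\end{itemize}

Here is the short argument. The points of $\chi^{-1}(\chi(H_0))$ which are not semisimple have centralisers of dimension $r$, so $\chi$ is a submersion there. At a semisimple point, the centraliser is the sum of its centre and a three-dimensional simple algebra, and it is transversal to the orbit. Near such a point, in suitable co-ordinates, $\chi$ is a submersion followed by $(z,y)\mapsto(z,q(y))$, where $q$ is a non-degenerate quadratic form on $\R^3$. Both kinds of map push smooth compactly supported densities forward to continuous ones. This proves (H4) for compactly supported $f$. The uniform bound in (H1) extends it to all Schwartz functions.

Now let $T_0$ be a boundary point of a chamber which lies on exactly one wall $\alpha_1^\perp$. Choose $A\in\fa$ at which only the imaginary roots vanish. Then (H4) applies at $H_0=T_0+A$. We may approach $H_0$ either inside $\fh$, or through the regular points $H_0+i\eta\alpha_1$ of $\fh_1$ as $\eta\downarrow0$. The two limits of $p\circ\chi$ agree, which gives
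\begin{equation}\label{bc}
B_\fh(T_0)=B_{\fh_1}(T_0).
\end{equation}
Note that $T_0$ is off the walls of $R_1$.

\subsubsection{Solution}
\begin{lemma}\label{lm2}
Let $\cC$ be a chamber of a non-empty root system $R$. Let $B$ be continuous on $\overline\cC$ and a $C^2$ solution of (\ref{pde}) in $\cC$. Suppose that $|B(T)|\leq C(1+\|T\|)^k$, where $\max(0,-\mu)\leq k<|R^+|$. Then
\begin{equation}\label{u}
u(s,T):=(1+s)^{-\mu/2}B\big(T/\sqrt{1+s}\big)
\end{equation}
satisfies $u(s,T)=\E_T[u(s+\sigma_1,\xi_{\sigma_1})]$ for $s\geq0$ and $T\in\cC$.
\end{lemma}

\noindent\emph{Proof.} Equation (\ref{pde}) says that $(\partial_s+\frac14\nabla^2)u=0$. So $u(s+t,\xi_t)$ is a local martingale up to time $\sigma_1$. Since $k\geq-\mu$, we have $|u(s,T)|\leq C(\sqrt{1+s}+\|T\|)^k$. The exit time from a Weyl chamber satisfies $\Prob_T[\sigma_1>t]=O(t^{-|R^+|/2})$, by the reflection principle \cite{Gra,DO}. Hence $\E_T\sigma_1^{k/2}<\infty$. By the Burkholder--Davis--Gundy inequality, $\sup_{t\leq\sigma_1}\|\xi_t\|^k$ is integrable as well. The local martingale is thus dominated by an integrable variable, and optional stopping applies. \hfill$\square$

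\medskip
Let $u_j$ be the function (\ref{u}) built from $B_{\fh_j}$, with $\mu=\nu-j-m$. The parameter $\mu$ drops by one at each collision, so (\ref{bc}) becomes
\[
u_{j-1}(\sigma_j,\xi_{\sigma_j})=(1+\sigma_j)^{-1/2}\,u_j(\sigma_j,\xi_{\sigma_j}).
\]
If $j<\nu$ and $\fh_j$ occurs, then Lemma \ref{lm2} applies to $u_j$ with $k=|R_j^+|-1$, by (\ref{growth}). If $\fh_j$ does not occur, then $u_j=0$. Applying the strong Markov property $\nu$ times,
\begin{equation}\label{iter}
B_\fh(T)=\E_T\Big[u_\nu(\sigma_\nu,\xi_{\sigma_\nu})\prod_{j=1}^\nu(1+\sigma_j)^{-1/2}\;;\ \fh_1,\ldots,\fh_\nu\mbox{ occur}\Big].
\end{equation}
The function (\ref{base}) is homogeneous of degree $m$, so $u_\nu(s,T)=c_\fg\prod_{\alpha\in R_\nu^+}|\la\alpha,T\ra|$ for every $s$. This is (\ref{main}). If $\fg$ is quasi-split, then every $\fh_j$ occurs by (ii), and $R_\nu$ is empty. This gives (\ref{qs}). Theorem \ref{thm1} is proved.

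\medskip
The same iteration proves the following uniqueness statement, which we record for later use.

\begin{itemize}
\item[(U)] Suppose that the process for $R$ always has exactly $\nu$ collisions, and let $d\geq0$. For each pair $(\ft_j,R_j)$ that it can reach, let $B_j$ be a bounded function on the chambers of $R_j$. For $j<\nu$, assume that $B_j$ solves (\ref{pde}) with $\mu=\nu-j+d$, extends continuously to each closed chamber, and has boundary values $B_{j+1}$ as in (\ref{bc}). If all the $B_\nu$ vanish, then $B_0=0$. If $d=0$ and all the $B_\nu$ equal the same constant $c$, then $B_0=c\,\Psi_R$.
\end{itemize}

\subsection{Proposition \ref{prop1} and Corollary \ref{cor1}}\label{ss3}
\emph{Part (a).} The frames containing a root $\alpha$ are obtained by adding $\alpha$ to the frames of $R\cap\alpha^\perp$. The Weyl group is transitive on the roots of each component, and the stabiliser of $\alpha$ is $W(R\cap\alpha^\perp)$. By induction on the rank, $W(R)$ is transitive on frames. In particular all frames have the same size $\nu$, which is the number of collisions.

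We claim that $\det w=1$ for every $w$ in the stabiliser $\Gamma$ of a frame $F$. We may assume that $R$ is irreducible.

In type $A$, take $F=\{e_{2i}-e_{2i-1}\}$. Then $w$ permutes the ordered pairs $(2i-1,2i)$, so it is even.

In type $D$, take $F=\{e_{2i}\pm e_{2i-1}\}$. The signed permutation $w$ permutes the pairs $\{2i-1,2i\}$ and fixes $\sum_{\alpha\in F}\alpha=2\sum e_{2i}$. So its underlying permutation is even. It also has an even number of sign changes.

In types $E_6$, $E_7$, $E_8$, the system $R\cap\alpha^\perp$ is $A_5$, $D_6$, $E_7$ respectively, and so is irreducible. For any irreducible simply laced system, $\Gamma$ is transitive on $F$: move one root to the other by $W(R)$, and then restore the frame using the stabiliser of the second root. Applying this to $R$ and to $R\cap\alpha^\perp$ shows that $\Gamma$ is doubly transitive on $F$. As $|F|\geq3$, it is generated by its point stabilisers. These have determinant one by induction, and the claim follows.

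Hence there is a function $\epsilon$ with $\epsilon(wF)=\det(w)\epsilon(F)$, unique up to an overall sign. Let $\Sigma_R$ be the right hand side of (\ref{frames}), with $\Sigma_\emptyset=1$. By (\ref{phi}) it is bounded on $\overline\cC$ and solves (\ref{pde}) with $\mu=\nu$.

Let $T$ lie on the wall of a simple root $\alpha$. The reflection in $\alpha$ permutes the positive frames not containing $\alpha$. It reverses $\epsilon$ and leaves the product in (\ref{frames}) unchanged, so these terms cancel. Since $\phi(0)=1$, the remaining terms give $\pm\Sigma_{R\cap\alpha^\perp}(T)$. By induction we may assume that $\Sigma_{R\cap\alpha^\perp}(0)=1$. Setting $T=0$ then shows that the sign equals $\sum_{F\subset R^+}\epsilon(F)$, whichever $\alpha$ was chosen. So this sum is $\pm1$, and we normalise it to be $1$. Now (U) gives $\Sigma_R=\Psi_R$.

\medskip
\emph{Part (b).} The hypotheses pass from $R$ to $R\cap\alpha^\perp$. Indeed, if $s_\alpha$ is the reflection in $\alpha$, then $-s_\alpha$ fixes $\alpha$ and so lies in $W(R\cap\alpha^\perp)$. Thus there are $\nu=\dim\ft$ collisions.

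The stable discrete series constants $\bar c_R(\cC,\lambda)$ are integers, defined for $\lambda$ outside finitely many linear hyperplanes and locally constant in $\lambda$. They have the following properties \cite[Section 3]{GKM}. First, $\bar c_\emptyset=1$ and $\bar c_R(w\cC,w\lambda)=\bar c_R(\cC,\lambda)$ for $w\in W(R)$. Second, $\bar c_R(\cC,\lambda)=0$ unless $\la\lambda,\cdot\ra\leq0$ on $\cC$. Third, for a simple root $\alpha$,
\begin{equation}\label{rec}
\bar c_R(\cC,\lambda)+\bar c_R(s_\alpha\cC,\lambda)=2\,\bar c_{R\cap\alpha^\perp}(\cC_\alpha,\lambda_\alpha).
\end{equation}
Here $\cC_\alpha$ is the chamber containing the common face of $\cC$ and $s_\alpha\cC$, and $\lambda_\alpha$ is the projection of $\lambda$ onto $\alpha^\perp$.

Put
\[
B(T)=\pi^{-\nu/2}\int_\ft\bar c_R(\cC,\lambda)\,e^{2\la T,\lambda\ra-\|\lambda\|^2}d\lambda .
\]
By the second property, $B$ is bounded on $\overline\cC$. The operator $\nabla_T^2-2T\cdot\nabla_T$ acts on the exponential as $-2\lambda\cdot\nabla_\lambda$. Since $\bar c_R$ is homogeneous of degree zero, integration by parts gives (\ref{pde}) with $\mu=\nu$. For $T\in\alpha^\perp$, average the integrand over $\lambda\mapsto s_\alpha\lambda$, use (\ref{rec}), and integrate out the direction of $\alpha$. The result is the corresponding function for $R\cap\alpha^\perp$. By (U), $B=\Psi_R$, which is the first equality in (\ref{ds}).

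It follows that $v_R(t,T)=e^{-\|T\|^2/t}\Psi_R(T/\sqrt t)$ solves $\partial_tv=\frac14\nabla^2v$ in $\cC$, with boundary values $v_{R\cap\alpha^\perp}$. So the process equal to $v_{R_j}(1-s,\xi_s)$ after the $j$-th collision is a bounded martingale for $s<1$. As $s\uparrow1$ it tends to $1$ if $\sigma_\nu<1$, and to $0$ if $\xi_1\neq0$. Since $\Prob_T[\sigma_\nu=1]=0$, this proves the second equality.

\medskip
\emph{Corollary \ref{cor1}.} If $\fg$ is split then $\ft_\nu=0$. So $\ft$ is spanned by mutually orthogonal roots, and part (b) applies. Together with (\ref{qs}) it gives the formula.

Let $\fa_*$ be the split Cartan subalgebra and $W$ its Weyl group. A generic point of $\R^r$ equals $\chi(A+iT)$, where $A,T\in\fa_*$ and $A-iT=w(A+iT)$ for a unique involution $w\in W$. The space $\ft$ is isometric to the $(-1)$-eigenspace of $w$, and $R$ consists of the roots lying in that eigenspace. The process $\xi$ depends on these roots only through their reflecting hyperplanes. So the density is determined by the action of $W$ on $\fa_*$, up to a constant which is fixed by the total mass. The systems $B_n$ and $C_n$ have the same Weyl group, which proves the last assertion.

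\subsection{Theorem \ref{thm2}}\label{ss4}
By (E3), the left hand side of (\ref{fl}) equals $\int_{\cF'_{X'}}f'd\beta'$ for some Schwartz function $f'$. By (\ref{pf}) it is therefore a constant multiple of $p_{f'}(\chi'(X'))$. On each standard Cartan subalgebra $\fh'=\ft'\oplus\fa'$ of $\fg'$, write this function as $e^{-\|H\|^2/2}B(H)$. Put
\[
d=\rk_\R\fg-\rk_\R\fg',\qquad \nu'=\rk_\R\fg'-\dim\fa'.
\]
By (E1), $d\geq0$. We will check the hypotheses of (U) for the imaginary root system $R'$ of $\fh'$.

Choose $\iota$ so that $\iota\fh'$ is standard. Then $\iota$ is an isometry which respects the compact and split parts, and $\iota\fh'$ has $\nu=\nu'+d$. By (E2) and (iii), near any $\fg$-regular point $B$ is a linear combination, with constant coefficients, of the functions $b$ of Lemma \ref{lm1}. So on the $\fg$-regular set $\nabla_AB=0$, and $B$ solves (\ref{pde}) with $\mu=\nu'+d$. Since $|\Delta|=1$ and the Gaussian is positive, (\ref{qs}) applied to $\fg$ gives $|B|\leq1$ there.

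The $\fg$-regular set is dense. By (H1) for $f'$, the function $B$ is smooth on $\cC'+\fa'$ for each chamber $\cC'$ of $R'$. Hence on the whole of $\cC'$ it is a bounded function of $T$ alone and solves (\ref{pde}). In other words, the walls of $\fg$ which are not walls of $\fg'$ impose no condition. By (H1) and (H4) for $f'$, the functions $B$ extend continuously to closed chambers and satisfy (\ref{bc}) on the walls of $R'$. All the spaces $\fh'_j$ occur, because $\fg'$ is quasi-split.

It remains to find $B$ when $\nu'=0$. Then $R'$ is empty, and (\ref{pde}) holds on all of $\ft'$ with $\mu=d$. For a free Brownian motion $\xi$, the process $u(s,\xi_s)$ defined by (\ref{u}) is a bounded martingale. Thus
\[
B(T)=(1+s)^{-d/2}\,\E_T\Big[B\big(\xi_s/\sqrt{1+s}\big)\Big],\qquad s\geq0 .
\]
Let $s\to\infty$. If $d>0$ we obtain $B=0$. By (U), $B$ then vanishes on every Cartan subalgebra, and (\ref{fl}) holds with $\varepsilon=0$.

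If $d=0$, the law of $\xi_s/\sqrt{1+s}$ has a limit independent of $T$, so $B$ is a constant $\varepsilon$. This constant is the same for all maximally split $\fh'$, as they are conjugate. The Cartan subalgebra $\iota\fh'$ is now maximally split in $\fg$, so it has no imaginary roots. In general, the $\mathbf G(\R)$-orbits in a regular fibre are represented by the translates of one element under the imaginary Weyl group \cite[Section 2]{Sh79}. Here $\cF_{\iota H}$ is therefore a single orbit, and our normalisation of $\beta$ gives $|\varepsilon|=1$. By (U), $B=\varepsilon\Psi_{R'}$ on every standard Cartan subalgebra. Comparing with (\ref{qs}) for $\fg'$ gives (\ref{fl}). Theorem \ref{thm2} is proved.

\subsection{Theorem \ref{thm3}}\label{ss5}
\subsubsection{Exact formula}
Take $Q(X)=\frac12\Tr X^2$. After a scaling, $JS\sim\mbox{Gin}(\mathfrak{sp}_{2n}(\R))$. Its spectrum is almost surely simple, so $P_n$ is the probability that the spectrum is purely imaginary.

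Let $0<a_1<\ldots<a_n$. The spectra $\pm a$ and $\pm ia$ have the same value of $\|H\|$, and the same Jacobian $C\prod a_k\prod_{k<l}(a_l^2-a_k^2)$. Their imaginary root systems are $\emptyset$ and $C_n$. This Jacobian times $e^{-\sum a_k^2/2}$ is proportional to the density of the singular values in the statement. So (\ref{qs}) gives
\[
P_n=\Prob[\mbox{the spectrum is real}]\cdot\E\big[\Psi_{C_n}(a)\big].
\]

The first factor is found as in \cite{Ed}. Let $\fk\oplus\fa_*\oplus\fn$ be the Iwasawa decomposition, $\fa_*^+$ the positive chamber, and $M$ the centraliser of $\fa_*$ in $K$. The map $(k,A,U)\mapsto k(A+U)$ on $K\times\fa_*^+\times\fn$ covers the elements with simple real spectrum $|M|$ times. The map $(k,A)\mapsto kA$ covers the regular elements of $\fp$ the same number of times.

If $E_\alpha$ are unit root vectors, the vectors $(E_\alpha-E_\alpha^T)/\sqrt2$, for the $n^2$ positive roots, form an orthonormal basis of $\fk$. The bracket of such a vector with $A$ has length $\alpha(A)$, and its component orthogonal to $\fa_*\oplus\fn$ has length $\alpha(A)/\sqrt2$. The bracket with $U$ adds only triangular terms. So the Jacobians of the two maps are $2^{-n^2/2}V(A)$ and $V(A)$. Since $\dim\fg=\dim\fp+\dim\fn$, integrating the standard Gaussian densities shows that the spectrum is real with probability $2^{-n^2/2}$. This proves (\ref{pn}).

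\subsubsection{Asymptotics}
For $R=C_n$, the co-ordinates of $\xi$ are particles on the half-line which annihilate in pairs and are absorbed at the origin. Let $\zeta_k$ and $y_k$ be the time and the place at which the $k$-th particle dies.

An absorption at time $s$ contributes $(1+s)^{-1/2}$ to (\ref{psi}). A collision of particles $k,l$ at $(s,y)$ contributes the same factor. It also leaves behind a component $A_1=\{\pm(e_k+e_l)\}$, whose co-ordinate starts from $\sqrt2\,y$ and moves independently of the rest. By (\ref{phi}) and Brownian scaling, that component contributes $(1+s)^{-1/2}\phi(x)$ on average, where $x=\sqrt2\,y/\sqrt{1+s}$. Sharing these factors between the two particles, we obtain
\begin{equation}\label{share}
\Psi_{C_n}(a)=\E_a\Big[\prod_{k=1}^nh(\zeta_k,y_k)\Big],\qquad h(s,y)=\left(\frac{\phi(x)}{1+s}\right)^{1/2}.
\end{equation}

Let $L=\log\phi$. By (\ref{phi}), on $[0,\infty)$ we have $-2/\sqrt\pi\leq L'\leq0$ and $0\leq L''=2+2xL'-(L')^2$. Also $\phi'=2x\phi-2/\sqrt\pi$, that is, $\sqrt\pi\,\phi=(x-L'/2)^{-1}$. These relations imply the standard bounds
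\begin{equation}\label{mills}
\big(\pi(1+x^2)\big)^{-1/2}\leq\phi(x)\leq(\pi x^2)^{-1/2}.
\end{equation}
With $\mathcal L=\partial_s+\frac14\partial_y^2$, they also give
\begin{equation}\label{two}
\frac{\mathcal Lh}{h}=\frac{2xL'-(L')^2}{8(1+s)}\leq0,\qquad
\mathcal L\log h=\frac{-2-xL'+L''}{4(1+s)}\geq-\frac1{2(1+s)} .
\end{equation}

\emph{Upper bound.} Evaluate $h$ along each particle, stopped at its death. The particles are driven by independent Brownian motions, so by (\ref{two}) the product of these values is a non-negative supermartingale. Hence
\[
\Psi_{C_n}(a)\leq\prod_kh(0,a_k)\leq\prod_k(2\pi a_k^2)^{-1/4}.
\]
The variable $\prod a_k^2$ is a Wishart determinant. It is distributed as a product of independent chi-square variables with $2,3,\ldots,n+1$ degrees of freedom. The variable with $l$ degrees of freedom has moment of order $-1/4$ equal to $l^{-1/4}(1+O(1/l))$. So
\begin{equation}\label{up}
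\log\E\big[\Psi_{C_n}(a)\big]\leq-\tfrac14\log\big((2\pi)^nn!\big)+O(\log n).
\end{equation}

\emph{Lower bound.} Let $N_s$ be the number of particles alive at time $s$. Realise them as the unabsorbed clusters of odd size in a system of coalescing Brownian motions absorbed at the origin. Regard the origin as a further, motionless particle $a_0=0$. Each gap between consecutive particles of the coalescing system is a continuous martingale, whose quadratic variation grows at rate at least $1/2$ until the gap closes. The $k$-th gap is therefore open at time $s$ with probability at most $C(a_k-a_{k-1})/\sqrt s$. Since $N_s$ is at most the number of open gaps, $\E_aN_s\leq Ca_n/\sqrt s$, and
\[
\sum_k\E_a\log(1+\zeta_k)=\int_0^\infty\frac{\E_aN_s}{1+s}\,ds\leq Ca_n .
\]

Apply It\^o's formula to $\log h$ along the $k$-th particle. The martingale part has quadratic variation at most $C\log(1+\zeta_k)$, which is integrable, so it has mean zero. Jensen's inequality in (\ref{share}), followed by (\ref{two}) and (\ref{mills}), gives
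\[
\log\Psi_{C_n}(a)\geq\sum_k\log h(0,a_k)-Ca_n\geq-\frac14\sum_k\log\big(2\pi(1+a_k^2)\big)-Ca_n .
\]
We now average over $a$. The largest singular value satisfies $\E a_n=O(\sqrt n)$. Expanding in principal minors of the Wishart matrix,
\[
\E\prod_k(1+a_k^2)=(n+1)!\sum_{j=0}^n\binom nj\frac1{(j+1)!}\leq(n+1)!\;e^{2\sqrt n}.
\]
Two more applications of Jensen's inequality yield
\begin{equation}\label{low}
\log\E\big[\Psi_{C_n}(a)\big]\geq-\tfrac14\log\big((2\pi)^nn!\big)-O(\sqrt n).
\end{equation}
Combining (\ref{pn}), (\ref{up}) and (\ref{low}) with Stirling's formula gives (\ref{pnas}). Theorem \ref{thm3} is proved.

\end{document}
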